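# A Short Proof of the Privacy Guarantees of Perturbed Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Tao, Xiao, Li, and Zhang proved that *perturbed generalization* provides $\rho_1$-to-$\rho_2$ and $\Delta$-growth guarantees, however many individuals an adversary has corrupted. We give a shorter, self-contained proof of their three privacy theorems, with the same constants. We keep their attack model, in which the grouping is given and other people's records carry no further information about the victim. The proof rests on one observation: the adversary's posterior is a mixture of the prior and a point mass at the published value. The observation also improves the constants. The improved ones are optimal in this model, provided that the prior may put mass $1/(N-1)$ on a value, where $N$ is the size of the sensitive domain.

## I. INTRODUCTION

Suppose that a clinic publishes its records as follows. It tosses a biased coin for every patient, keeping the diagnosis on heads and substituting a random one on tails. It then forms groups of at least $k$ patients and releases one random record per group. This is the *perturbed generalization* of Tao et al. [1].

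An adversary interested in Alice finds that the record released for her group reads *pneumonia*. The adversary may already know the diagnosis of every other patient. The main result of [1], stated there as Theorems 1–3, limits what such an adversary can learn about Alice.

### A. Motivation

The proof in [1] asks whether the released record *belongs to* Alice. To bound this probability, it divides the other candidate owners into corrupted members, corrupted non-members, and uncorrupted people, and estimates their contributions. Ownership does not settle the matter, since Alice's record may have been perturbed. A second Bayesian calculation is therefore needed. For the $\rho_1$-to-$\rho_2$ guarantee, that calculation is delegated to a proof of Evfimievski et al. [2].

We ask instead whether the record belongs to Alice *and its coin showed heads*. If so, she has pneumonia. If not, the record says nothing about her. Neither case leaves an inference problem to solve.

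### B. Contributions

First, we turn this question into a formula for the posterior (Lemma 1). All three theorems of [1] follow in a few lines each, with no enumeration of candidate owners and no outside result. Second, we read off the best possible thresholds from the same formula, under a mild condition on the domain size (Theorem 4).

Section II fixes the terminology, and Section III states the attack model. Section IV contains all the proofs. Section V compares them with the alternatives, Section VI credits earlier ideas, and Section VII concludes.

## II. PROBLEM SETTINGS

### A. Publication

Each tuple has a distinct owner, some quasi-identifier (QI) values, and a sensitive value in a finite domain $U^s$ of size $N\ge 2$. Fix an integer $k\ge1$ and a retention probability $0<p<1$, and write
$$u=(1-p)/N.$$
The publisher proceeds in three phases.

1. *Perturbation.* Each tuple receives a coin with head probability $p$ and a uniform draw from $U^s$. On tails, the draw replaces its sensitive value.
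2. *Generalization.* The QI values are coarsened into disjoint regions, each containing at least $k$ tuples. The tuples of a region form a *QI-group*.
3. *Sampling.* One uniformly chosen tuple of each QI-group is released, together with the size of the group.

### B. Privacy

The adversary targets a victim $o$ who is known to be in the table. Let $X$ be the sensitive value of $o$. Let $t$ be the tuple released for the QI-group of $o$, let $G\ge k$ be the size of that group, and let $Y$ be the sensitive value shown in $t$. All probabilities are conditional on what the adversary already knows, including the values of all *corrupted* individuals.

We identify a predicate $Q$ with the subset of $U^s$ that satisfies it. When $Y=y$ is observed, the *prior* and *posterior confidence* are
$$P_{prior}(Q)=P[X\in Q],\qquad P_{post}(Q)=P[X\in Q\mid Y=y].$$

*Definition 1 (Breaches [1], [2]):* For $0\le\rho_1<\rho_2\le1$, a *$\rho_1$-to-$\rho_2$ breach* means that $P_{prior}(Q)\le\rho_1$ and $P_{post}(Q)>\rho_2$. For $0<\Delta\le1$, a *$\Delta$-growth breach* means that $P_{post}(Q)-P_{prior}(Q)>\Delta$. □

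*Definition 2 (Skewness [1]):* The adversary's knowledge is *$\lambda$-skewed* if $P[X=x]\le\lambda$ for all $x\in U^s$. □

Throughout, the knowledge is $\lambda$-skewed. Taking $\lambda=1$ admits every prior.

## III. MODELING PRIVACY ATTACKS

We use three properties of the attack model of [1].

- **M1.** The victim owns $t$ with probability $1/G$, whatever the value of $X$ (Equation 15 of [1]).
- **M2.** Given that the victim does not own $t$, the original sensitive value of $t$ is independent of $X$ ("Event 1" and Equation 9 of [1]).
- **M3.** The coin and the draw of $t$ are independent of each other, and jointly independent of the triple formed by $X$, the owner of $t$, and its original value (Step P2 and Equations 15, 18, and 19 of [1]).

These properties place no limit on the number of corrupted individuals or on their values.

As in [1], the grouping is treated as given, and the posterior is conditioned on $y$. Neither analysis covers leakage through a Phase 2 algorithm that consults sensitive values. Some assumption like M2 is unavoidable: if all members of the group were known to share the victim's value, sampling would hide nothing.

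## IV. FORMAL RESULTS

### A. The Posterior as a Mixture

Fix the observed value $y$, and let $w=P[X=y]$.

*Lemma 1:* There is a number $\theta$ with $0\le\theta\le \dfrac{pw}{pw+ku}$ such that, for every $Q$,
$$P_{post}(Q)=\theta\cdot\mathbf 1[y\in Q]+(1-\theta)\,P_{prior}(Q). \tag{1}$$

*Proof:* The event $Y=y$ occurs in exactly one of three ways:

- (a) the coin of $t$ shows heads, $o$ owns $t$, and $X=y$;
- (b) the coin shows tails, and the draw is $y$;
- (c) the coin shows heads, and $t$ belongs to another person whose value is $y$.

Let $\theta$ be the probability of (a) given $Y=y$. Event (a) forces $X=y$, whereas (b) and (c) are each independent of $X$ by M1–M3. This gives Equation 1. Moreover, (a) has probability $pw/G$ and (b) has probability $u$, so
$$\theta\le\frac{pw/G}{pw/G+u}\le\frac{pw}{pw+ku}.\qquad\square$$

### B. The Three Guarantees

The theorems of [1] are phrased in terms of
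$$h^\top=\frac{p\lambda+u}{p\lambda+ku},\qquad F(z)=\frac{pz(1-z)}{pz+u},\qquad w_m=\frac{\sqrt{u^2+pu}-u}{p}.$$
One inequality connects them to Lemma 1. For every $z\in[w,1]$,
$$\theta\,(1-z)\;\le\;\frac{pw+u}{pw+ku}\cdot\frac{pw}{pw+u}\cdot(1-z)\;\le\;h^\top F(z). \tag{2}$$
Indeed, both fractions are nondecreasing in $w$, so we may raise $w$ to $\lambda$ in the first and to $z$ in the second.

The next three theorems carry the same numbers in [1].

*Theorem 1:* If $y\notin Q$, neither kind of breach occurs, whatever $\rho_1$, $\rho_2$, and $\Delta$ are.

*Proof:* By Equation 1, $P_{post}(Q)=(1-\theta)P_{prior}(Q)\le P_{prior}(Q)$. □

We may therefore assume $y\in Q$, so that $w\le P_{prior}(Q)$.

*Theorem 2:* Let $\rho_2'=(\rho_2-\rho_1(1-h^\top))/h^\top$. There is no $\rho_1$-to-$\rho_2$ breach if
$$\frac{\rho_2'(1-\rho_1)}{\rho_1(1-\rho_2')}\ge1+\frac pu. \tag{3}$$

*Proof:* Clearing the denominators in Inequality 3 gives $\rho_2'(p\rho_1+u)\ge\rho_1(p+u)$, that is, $F(\rho_1)\le\rho_2'-\rho_1$. If $P_{prior}(Q)\le\rho_1$, then Equation 1 and Inequality 2 with $z=\rho_1$ yield
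$$P_{post}(Q)\le\rho_1+\theta(1-\rho_1)\le\rho_1+h^\top F(\rho_1)\le\rho_1+h^\top(\rho_2'-\rho_1)=\rho_2.\qquad\square$$

*Theorem 3:* There is no $\Delta$-growth breach if $\lambda\le w_m$ and $\Delta\ge h^\top F(\lambda)$, or if $\lambda>w_m$ and $\Delta\ge h^\top F(w_m)$.

*Proof:* Equation 1 and Inequality 2 with $z=w$ yield
$$P_{post}(Q)-P_{prior}(Q)=\theta\,(1-P_{prior}(Q))\le\theta(1-w)\le h^\top F(w).$$
For $z\ge0$, the derivative $F'(z)=p(u-2uz-pz^2)/(pz+u)^2$ is positive below $w_m$ and negative above it. Since $w\le\lambda$, we get $F(w)\le F(\min\{\lambda,w_m\})$. □

This completes the proof of the main result of [1].

The degenerate parameters need no new argument. If $\rho_1=0$ or $\rho_2'=1$, read Inequality 3 with its denominators cleared, which is the only form we used. Equation 1 and Theorem 1 also hold for $p\in\{0,1\}$. For $p=0$ we have $\theta=0$, so no breach occurs. For $p=1$, the thresholds in Theorems 2 and 3 are undefined.

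### C. Optimal Thresholds

This subsection is not needed for Theorems 1–3. Inequality 2 served only to recover the constants of [1], and omitting it gives constants that are at least as good. Define
$$T(z)=\frac{pz}{pz+ku},\qquad w_k=\frac{\sqrt{(ku)^2+pku}-ku}{p}.$$

*Theorem 4:* Let $0<\rho_1<1$, $a=\min\{\lambda,\rho_1\}$, and $b=\min\{\lambda,w_k\}$.

- (i) If $P_{prior}(Q)\le\rho_1$, then $P_{post}(Q)\le\rho_1+(1-\rho_1)T(a)$.
- (ii) For every $Q$, $P_{post}(Q)-P_{prior}(Q)\le(1-b)T(b)$.

If $\lambda\ge1/(N-1)$, each bound is attained by a $\lambda$-skewed adversary attacking a QI-group of size $k$.

*Proof:* Again we may assume $y\in Q$. Lemma 1 gives $\theta\le T(w)$. In (i), the posterior is at most $\rho_1+(1-\rho_1)\theta$, and $T(w)\le T(a)$ because $w\le a$. In (ii), the growth is at most $(1-w)T(w)$. This is the function $F$ with $ku$ in place of $u$, so its maximum over $[0,\lambda]$ is at $b$.

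To attain the bounds, let $G=k$. Let the adversary know the other $k-1$ members and their values, none of which is $y$. Event (c) is then impossible, so $\theta=T(w)$. It remains to choose the prior.

For (i), let $Q$ consist of $\lceil\rho_1/\lambda\rceil$ values including $y$. Put mass $a$ on $y$, and spread $\rho_1-a$ evenly over the rest of $Q$. Spread $1-\rho_1$ evenly over $\lceil(1-\rho_1)/\lambda\rceil$ further values. The number of values used is less than $1/\lambda+2\le N+1$, so they fit in $U^s$.

For (ii), let $Q=\{y\}$. Put mass $b$ on $y$, and spread $1-b$ evenly over the other $N-1$ values.

Both priors are $\lambda$-skewed, and Equation 1 gives equality in each case. □

## V. COMPARISON

### A. Competitors

*The original proof.* Lemma 1 and Inequality 2 replace the derivation in Equations 7–22 of [1], as well as the appeal to the proof of Statement 1 of [2]. Everything about the other individuals, corrupted or not, is confined to event (c), whose probability we never compute. The maximization of $F$ is the same as in [1].

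*The generic argument.* A natural alternative is to bound a likelihood ratio, as in amplification [2] or differential privacy with sampling [3], [4], [5]. Here $P[Y=y\mid X=x]$ varies with $x$ by a factor of at most $\gamma=1+p/(ku)$. When the prior confidence is at most $\rho_1$, Bayes' rule then gives
$$P_{post}(Q)\le\frac{\gamma\rho_1}{\gamma\rho_1+1-\rho_1}=\rho_1+(1-\rho_1)T(\rho_1). \tag{4}$$
This argument is also short, but it does not prove Theorem 2, as the following values show.

### B. Privacy Guarantees

Table I evaluates the three bounds on the posterior confidence, for parameters used in the experiments of [1].

| $k$ | 2 | 4 | 6 | 8 | 10 |
|---|---|---|---|---|---|
| Inequality 4 | 0.745 | 0.614 | 0.533 | 0.479 | 0.440 |
| Theorem 2 | 0.692 | 0.532 | 0.450 | 0.401 | 0.368 |
| Theorem 4 (attained) | 0.614 | 0.479 | 0.411 | 0.369 | 0.341 |

TABLE I. SMALLEST CERTIFIED $\rho_2$, TO THREE DECIMALS ($N=50$, $p=0.3$, $\lambda=0.1$, $\rho_1=0.2$)

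The first row cannot be improved using only $\gamma$ and $\lambda$. Take a uniform prior and a predicate $Q$ with 10 values. A mechanism that makes $y$ exactly $\gamma$ times as likely on $Q$ as off $Q$ attains Inequality 4. Lemma 1 retains the fact that the ratio bound discards: in perturbed generalization, the observation favors only *one* sensitive value.

## VI. RELATED WORK

Perturbed generalization, its attack model, and Theorems 1–3 are due to Tao et al. [1]. We know of no other published proof of these theorems. The perturbation descends from Warner's randomized response [6], and $\rho_1$-to-$\rho_2$ breaches were introduced by Evfimievski et al. [2].

The ingredients of Lemma 1 are familiar. Agrawal et al. [7] analyze breaches by separating retained values from replaced ones. Balle et al. [8] isolate the input-independent part of a randomizer as its *privacy blanket*, and event (b) is such a blanket. Conditioning on whether the victim was sampled is standard in privacy amplification [3], [5]. Lin et al. [4] prove differential privacy for the closely related combination of sampling and post-randomization. Our contribution is to condition on sampling and retention at once, and to show that this yields the $\lambda$-dependent guarantees of [1] and their sharp forms.

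The point $w_k=1/(1+\sqrt\gamma)$ also appears as the worst-case prior for confidence growth under differential privacy [9]. Inference from correlated records, which M2 excludes, is studied by Ghosh and Kleinberg [10].

## VII. CONCLUSIONS

In the attack model of [1], observing $y$ moves a fraction at most $pw/(pw+ku)$ of the adversary's belief onto $y$ and leaves the rest unchanged. This fact implies all three guarantees of perturbed generalization, and it determines the optimal thresholds when $\lambda\ge1/(N-1)$. A natural next question is what can be guaranteed when the grouping depends on the sensitive values.
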